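# The Bias of Compressed Empirical Measures (And the Prime Factors of the Batch Size)

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small the bias of a compressed empirical measure can be. The bias decides whether a large sample can be compressed batch by batch, and Grünewälder asked whether it can fall exponentially in the batch size $m$. We consider all deterministic rules that turn the empirical measure of $m$ observations into a coreset of $T$ equally weighted points. If $T=o(m)$, their bias cannot be exponentially small for all distributions. The optimal rate depends on arithmetic. On a finite space, for distributions whose non-zero masses are bounded below and for $T\ge C\log^2m$, the smallest worst-case bias is
$$\exp\bigl(-(m/\ell^2+m^{1/3})\bigr)$$
up to logarithmic factors in the exponent, where $\ell$ is the largest prime factor of $m/\gcd(m,T)$. The lower bound holds for every non-constant bounded kernel. Its proof shows that a rule with very small bias must obey an exact linear recurrence whose roots are roots of unity. We close with examples in which the two divide-and-conquer algorithms proposed by Grünewälder miss the accuracy $n^{-1/2}$ by a polynomial factor.

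## 1 Introduction

Let $k$ be a bounded measurable kernel on $\mathcal X$, with separable reproducing kernel Hilbert space (RKHS) $\mathcal H$ and feature map $\phi(x)=k(x,\cdot)$. For i.i.d. observations $X_1,X_2,\ldots$ with law $P$, put
$$\mathfrak m=\int\phi\,dP,\qquad \mathfrak m_n=\frac1n\sum_{i=1}^n\phi(X_i).$$
These elements are about $n^{-1/2}$ apart, so little is lost if $\mathfrak m_n$ is replaced by a combination of a few data points within that distance. Grünewälder [10] gives conditions under which, in finite dimensions, kernel herding [7] achieves this with $O(n^{1/2})$ equally weighted points and the conditional gradient method (CGM) with $O(\log n)$ weighted points. Both begin with a computation of order $n^2$. To avoid it, he proposes to split the sample into batches of size $m$, compress each batch, and average.

Whether this works depends on one quantity. For a compression $\widehat{\mathfrak m}$ of $X_1,\ldots,X_m$, let
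$$\operatorname{bias}(P)=\|E\widehat{\mathfrak m}-\mathfrak m\|.$$
If $m$ divides $n$ and $\|\widehat{\mathfrak m}-\mathfrak m_m\|\le m^{-1/2}$, then by independence the average $\tilde{\mathfrak m}_n$ of the compressed batches satisfies
$$\operatorname{bias}(P)^2\le E\|\tilde{\mathfrak m}_n-\mathfrak m_n\|^2\le\operatorname{bias}(P)^2+1/n .$$
The bias therefore has to be $O(n^{-1/2})$. In the near-linear time scheme of [10], where $m=\log n$, this means $e^{-m/2}$. The order of the bias is left as a central question in [10, Sec. 4.1.1 and 4.2.2], along with the suggestion to look for methods that reduce it. We determine how far it can be reduced for coresets, and we show that for herding and the CGM it can be of the same order as the error.

### 1.1 Lower bounding the bias

Let $1\le T<m$. A *coreset rule* measurably assigns to each empirical measure of $m$ points an average $\widehat{\mathfrak m}=T^{-1}\sum_{i\le T}\phi(y_i)$ of points from its support, with repetitions allowed. Such a rule is deterministic and does not see the order of the sample. We do not restrict its running time or its accuracy. Throughout,
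$$T/m=S/Q\ \text{ in lowest terms},\qquad \ell=\text{the largest prime factor of }Q .$$

Take two points with $\phi(x)\ne\phi(y)$ and let $P_p=p\delta_x+(1-p)\delta_y$. Our main result, Theorem 1, says that for every interval $I\subset(0,1)$ and every rule,
$$\sup_{p\in I}\operatorname{bias}(P_p)\ge\|\phi(x)-\phi(y)\|\,e^{-C\Lambda},\qquad \Lambda=\frac{m}{(\ell+\log Q)^2}+m^{1/3}\log^2m .$$
Since $Q\ge m/T$, this excludes an exponentially small bias whenever $T=o(m)$. The distributions $P_p$ meet the covariance assumption of [10, Thm. 2].

The prime $\ell$ enters as follows. On two points, a rule rounds the numbers $Tj/m$ to integers, and its bias is a binomial average of the rounding errors. This average damps a frequency $\theta$ by about $e^{-cm\theta^2}$, so a small bias requires rounding errors almost free of low frequencies. We show that, once the bias is below $\exp(-Cm^{1/3}\log^2m)$, integrality forces all frequencies to be rational multiples of $2\pi$. A congruence modulo $\ell$ then produces a frequency of at most $2\pi/\ell$. The main difficulty is to show that such frequencies cannot hide behind very small amplitudes.

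### 1.2 Rules that attain the bound

Let $q$ be the largest prime power dividing $Q$. For finite $\mathcal X$, Theorem 2 gives a rule with error $O(T^{-1}\log^2m)$ and bias at most $Ce^{-c\Lambda'}$, where
$$\Lambda'=\frac{m}{\min(q,\ \ell\log^2m)^2}+m^{1/3}.$$
It applies to all distributions whose non-zero masses are bounded below. We always have $\Lambda\le C\Lambda'\log^4m$. The two agree up to constants if $Q$ is squarefree and $\ell\le m^{1/3}/\log m$. Some special cases are the following.

| Sizes | $-\log$ of the smallest worst-case bias |
|---|---|
| $T=m/2$ | of order $m$ |
| $m/T$ a product of the first primes | of order $m/\log^2(m/T)$ |
| $m$ a power of two | at least $cm/\log^4m$ |
| $m$ prime | between $cm^{1/3}$ and $Cm^{1/3}\log^2m$ |

### 1.3 Implications for algorithms

If each batch is to be compressed by a polynomial factor, the smallest usable batch size is of order $\log n\,(\log\log n)^2$. Among prime batch sizes it is $(\log n)^{3+o(1)}$ (Corollary 3).

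General convex combinations face no such limit, since in finite dimensions Carathéodory's theorem represents $\mathfrak m_m$ exactly with $\dim\mathcal H+1$ points. The bias thus separates coresets from weighted compressions, a comparison raised in [10, Sec. 1.7]. Randomization also removes the limit, and Remark 1 quantifies how much randomness is needed.

The algorithms of [10] start from $X_1$, and the CGM uses weights, so we treat them separately in Section 4. There, Algorithm 2 of [10] has an error of the same order as a random subsample of equal size, and Algorithm 4 has an error of at least $\frac14(\log n)^{-1/2}$.

### 1.4 Literature

Fast compression methods such as those in [6, 19] are randomized. In particular, Shetty, Dwivedi and Mackey [19] make a halving step unbiased by a coin flip. Lower bounds for coresets, such as those of Phillips and Tai [17], concern the error on one data set and do not bound the bias. Halmos' uniqueness theorem for symmetric unbiased estimators [13] implies that a coreset rule cannot be exactly unbiased. Chebyshev's extremal polynomial sharpens this to $e^{-Cm}$ (see the proof of Theorem 1). We know of no stronger earlier bound for general rules.

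On two points, our problem is to approximate $p\mapsto Tp$ by a polynomial with integer coefficients in the Bernstein basis. The closest work is by Güntürk and Li [12], who use sigma-delta quantization in this basis to obtain polynomial rates for smooth functions. Our $m^{1/3}$ construction combines their idea with a filter of Güntürk [11]. The exponent $1/3$ arises from a similar balance in trace reconstruction [8, 16], where the tool is an inequality of Borwein and Erdélyi [3]. That inequality uses the first non-zero coefficient of a sequence, whereas the bias on $I$ only controls the middle of ours.

Our rigidity argument is a finite, approximate counterpart of Szegő's theorem on power series with finitely many distinct coefficients [20], and of its version for stationary processes with a spectral gap [2]. Forcing integer Hankel determinants to vanish is the classical method behind the Pólya–Carlson theorem. We also use Dobrowolski's theorem [9] and a dilated determinant in the spirit of Cantor and Straus [5]. The mechanisms in Section 4 are familiar from the bias of apportionment methods [14] and the zigzagging of the CGM [4].

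### 1.5 Preliminaries

Constants $c,C>0$ may change between occurrences. They never depend on $m$, $T$ or the rule. Intervals have positive length.

**Two-point distributions.** Let $c_j\in\{0,\ldots,T\}$ be the number of copies of $x$ that a rule selects from a sample with $j$ copies of $x$ and $m-j$ copies of $y$. Let $K$ be binomial with probabilities $\pi_j(p)=\binom mjp^j(1-p)^{m-j}$. Then
$$\operatorname{bias}(P_p)=\|\phi(x)-\phi(y)\|\,|Ec_K/T-p|. \tag{1}$$

**Polynomials.** For $f=\sum_lf_lz^l$ we write $\|f\|=\max_{|z|=1}|f(z)|$. Polynomials act on sequences by $(f\star a)_j=\sum_lf_la_{j+l}$. We use the two-constants theorem [18, Sec. 4.3] in the following form. If $|f|\le M$ on a bounded domain and $|f|\le\varepsilon M$ on a part of its boundary, where $\varepsilon\le1$, then $|f(z)|\le\varepsilon^{\omega}M$. Here $\omega$ is the harmonic measure of that part seen from $z$.

**Number theory.** The cyclotomic polynomial $\Phi_v$ has degree $d_v\ge cv/\log(2v)$. For $v\ge2$, the value $\Phi_v(1)$ is $\lambda$ if $v$ is a power of a prime $\lambda$, and $1$ otherwise. We use Chebyshev's estimates for primes and the bound $\operatorname{lcm}(1,\ldots,v)\le3^v$.

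The absolute logarithmic height $\operatorname{ht}(\alpha)\ge0$ of an algebraic number is the same for all its conjugates, and $\operatorname{ht}(\alpha^N)=N\operatorname{ht}(\alpha)$. The heights of the roots of a non-zero $F\in\mathbb Z[z]$, counted with multiplicity, sum to at most $\log\|F\|$ [1, Sec. 1.5–1.6]. Dobrowolski's theorem [9] implies that there is an absolute $c>0$ with
$$d\operatorname{ht}(\alpha)\ge c(\log3d)^{-3} \tag{2}$$
for every non-zero algebraic $\alpha$ of degree $d$ that is not a root of unity.

## 2 Lower bounds on the bias

We assume that a rule has very small bias and deduce that $\ell$ and $\log Q$ are small. Fix a compact interval $I\subset(0,1)$, and let $C_0$ and $t_0$ be sufficiently large constants depending only on $I$. In Sections 2.1–2.3 we assume that $t$ is an integer and that
$$t_0\le t\le\frac{m^{1/3}}{\log m},\qquad L=\frac m{t^2},\qquad \sup_{p\in I}|Ec_K/T-p|\le e^{-C_0L}. \tag{3}$$
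Then $t\le L/\log^3m$, and increasing $t_0$ makes $m$ as large as we wish. All asymptotic estimates are uniform in $t$.

The integers $a_j=Qc_j-Sj$ satisfy
$$|a_j|\le m^2,\qquad a_{j+1}-a_j\equiv-S\pmod Q. \tag{4}$$
We detect their low frequencies with the polynomial $B(z)=(1+z+\dots+z^{t-1})/t$. On the unit circle $|B|\le1$, and
$$|B|\ge2/\pi\ \text{ on }\ \Gamma=\{e^{\mathrm i\theta}:|\theta|\le\pi/t\},\qquad |B(e^{\mathrm i\theta})|\le1/5\ \text{ for }\ 16/t\le|\theta|\le\pi. \tag{5}$$

### 2.1 From small bias to a spectral gap

**Lemma 1.** *After a shift of the index of $a$, there is an integer $W\ge cm$ such that*
$$|((B^\kappa f)\star a)_j|\le m^4\,5^{-\kappa}\|f\| \tag{6}$$
*for all $f\in\mathbb C[z]$, all integers $0\le\kappa\le L$ and all $0\le j\le W-\deg(B^\kappa f)$.*

*Proof.* **(a)** Let $I'$ be the middle third of $I$, and $I''$ the middle third of $I'$. The polynomial $b(p)=\sum_ja_j\pi_j(p)=QT(Ec_K/T-p)$ is bounded by $m^2e^{-C_0L}$ on $I$.

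Fix $p\in I'$. The disc of radius $16/t$ around $p$ has its real diameter in $I$. For $z=u+\mathrm iv$ in this disc, $|z|+|1-z|\le1+v^2/(2u(1-u))$. Hence
$$|b(z)|\le m^2(|z|+|1-z|)^m\le m^2e^{C_1L},$$
where $C_1$ depends only on $I$. For $C_0$ large enough, the two-constants theorem in the two half discs gives $|b(z)|\le m^2e^{-2L}$ whenever $|z-p|\le8/t$.

For $|\theta|\le16/t$, the point $p_\theta=pe^{\mathrm i\theta}/(1-p+pe^{\mathrm i\theta})$ is within $|\theta|/2$ of $p$. Therefore
$$\Bigl|\sum_ja_j\pi_j(p)e^{\mathrm ij\theta}\Bigr|=|1-p+pe^{\mathrm i\theta}|^m\,|b(p_\theta)|\le m^2e^{-2L}.$$

**(b)** Put $\chi_j=(m+1)\int_{I'}\pi_j(p)\,dp$. The same expression with $[0,1]$ in place of $I'$ equals one. By Hoeffding's inequality,
$$0\le1-\chi_j\le(m+1)e^{-cm}\le e^{-2L}\qquad\text{if }j/m\in I''.$$
These indices form our window. The function $g(\theta)=\sum_j\chi_ja_je^{\mathrm ij\theta}$ is bounded by $(m+1)m^2$. By (a), it is bounded by $(m+1)m^2e^{-2L}$ for $|\theta|\le16/t$. With $F=B^\kappa f$, it follows from (5) and $e^{-2L}\le5^{-\kappa}$ that
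$$|(F\star(\chi a))_j|=\Bigl|\frac1{2\pi}\int_{-\pi}^{\pi}F(e^{-\mathrm i\theta})e^{-\mathrm ij\theta}g(\theta)\,d\theta\Bigr|\le(m+1)m^2\,5^{-\kappa}\|f\|.$$
Every coefficient of $F$ is at most $\|f\|$ in modulus. Replacing $\chi$ by one inside the window therefore costs at most the same amount again. ∎

From now on we use only (4) and (6). Both survive shortening the window and shifting the index.

### 2.2 An exact recurrence

Integrality turns the approximate relations (6) into an exact one. Let
$$\kappa_0=\lceil11t\log m\rceil,\qquad D=2\kappa_0t,\qquad U=5\sqrt D\log m.$$
By (3),
$$D=O(m^{2/3}/\log m),\qquad m/D\asymp L/\log m,\qquad U=O(L/\log^{3/2}m). \tag{7}$$

**Lemma 2.** *After $D$ indices are removed from each end of the window, $a$ agrees on it with a two-sided integer sequence that satisfies a linear recurrence. Its minimal polynomial has the form $A=\prod_v\Phi_v^{\nu_v}$, has degree $r<D$, and satisfies*
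$$Q\mid A(1),\qquad\sum_v\nu_v^2d_v\le19r.$$

*Proof.* **(a)** Consider the integer matrix $H=(a_{j+l})$ with $0\le j\le W-D$ and $0\le l<D$. The polynomials $f(z)=B(z)^{\kappa_0}u(z^t)$ with $\deg u<\kappa_0$ form a space of dimension $\kappa_0$ and have degree less than $D$. As $z$ runs through $\Gamma$, the point $z^t$ covers the circle. So $\|f\|\ge(2/\pi)^{\kappa_0}\|u\|$. Since $\pi/10<1/e$, inequality (6) gives
$$|(f\star a)_j|\le m^4e^{-\kappa_0}\|f\|,\qquad\text{and hence}\qquad\|Hf\|_2\le m^5e^{-\kappa_0}\|f\|_2,$$
where $f$ is identified with its coefficient vector.

Thus $\kappa_0$ singular values of $H$ are at most $m^5e^{-\kappa_0}$, and all are at most $m^5$. Their product is at most $m^{5D}e^{-\kappa_0^2}<1$. The integer $\det H^\top H$ must vanish, so $Hf=0$ for some non-zero $f\in\mathbb Z[z]$ of degree less than $D$.

Divide $f$ by a power of $z$ so that $f(0)\ne0$. On the shortened window, $a$ agrees with a two-sided rational sequence annihilated by $f$. We call this sequence $a$, and again write the window as $\{0,\ldots,W\}$. Let $A$ be the monic polynomial of least degree with $A\star a=0$. Then $A(0)\neq0$, and $1\le r<D$, since (4) and $Q>1$ show that $a\neq0$.

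**(b)** Let $H_N=(a_{N+j+l})_{0\le j,l<r}$. Minimality of $A$ makes $H_0$ invertible. We have $H_N=H_0M^N$, where $M$ is the matrix of multiplication by $z$ on $\mathbb Q[z]/(A)$. For $N=\lfloor W/2\rfloor$, the polynomial
$$\det(zH_0-H_N)=\det H_0\prod_{A(\alpha)=0}(z-\alpha^N)$$
is non-zero, has integer coefficients, and has norm at most $(2rm^2)^r\le m^{3r}$. Consequently
$$\sum_{A(\alpha)=0}\operatorname{ht}(\alpha)\le\frac{3r\log m}{N}=O(m^{-1/3}).$$
All conjugates of a root of $A$ are roots of $A$, so by (2) every root is a root of unity. Hence $A$ is a product of cyclotomic polynomials, and the recurrence keeps $a$ integer-valued in both directions. By (4),
$$0=(A\star a)_1-(A\star a)_0\equiv-SA(1)\pmod Q,$$
which gives $Q\mid A(1)$.

**(c)** Put $y=m^{1/3}\log^{1/2}m$. The sum of $s-1$ over the odd primes $s$ dividing $v$ is at most $d_v$. So at most $r/(y-1)$ primes in $[y,2y]$ divide some $v$ with $\nu_v>0$. This number is $o(y/\log y)$ by (7), and we can pick a prime $s\in[y,2y]$ that divides no such $v$.

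The substitution $f(z)\mapsto f(z^s)$ is then a well-defined linear map $\Sigma$ on $\mathbb C[z]/(A)$. This space is the direct sum of the spaces $\mathbb C[z]/(z-\zeta)^{\nu}$, where $\zeta$ is a root of multiplicity $\nu$. The map sends the summand at $\zeta^s$ to the summand at $\zeta$. In the bases $(z-\zeta^s)^j$ and $(z-\zeta)^j$ it is triangular, with diagonal entries $(s\zeta^{s-1})^j$. Therefore
$$|\det\Sigma|=s^{\sum_vd_v\nu_v(\nu_v-1)/2}.$$
In the monomial basis, $H_0\Sigma=(a_{j+sl})_{0\le j,l<r}$. All these indices lie in the window because $sr=o(m)$. As $|\det H_0|\ge1$, we obtain $|\det\Sigma|\le m^{3r}$. Since $s\ge m^{1/3}$, this gives $\sum_vd_v\nu_v(\nu_v-1)\le18r$. ∎

### 2.3 Locating the roots

We want to show that $A$ has few roots on $\Gamma$. To isolate a factor $\Phi_v$ we will apply $A/\Phi_v$ to the sequence, so we first need to control the size of the divisors of $A$.

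Let $G\in\mathbb Z[z]$ be a monic divisor of $A$, with distinct roots $\zeta$ of multiplicities $\mu_\zeta$. Put $\sigma_l=\sum_\zeta\mu_\zeta\zeta^l$. For $|z|<1$ we have $\log|G(z)|=-\operatorname{Re}\sum_{l\ge1}z^l\bar\sigma_l/l$. For $0<\rho<1$ it follows that
$$\mathcal E_\rho(G):=-\sum_\zeta\mu_\zeta\log|G(\rho\zeta)|=\sum_{l\ge1}\frac{\rho^l|\sigma_l|^2}{l}\ \ge\ 0. \tag{8}$$
On the unit circle, $|\rho z-\zeta|\ge\rho^{1/2}|z-\zeta|$. Also, $\prod_{\zeta\ne\zeta'}(\zeta-\zeta')^{\mu_\zeta\mu_{\zeta'}}$ is a non-zero integer, being a Galois-invariant algebraic integer. Hence
$$\mathcal E_\rho(G)\le\sum_\zeta\mu_\zeta^2\,\log\frac1{1-\rho}+\frac{(\deg G)^2}{2}\log\frac1\rho. \tag{9}$$
For $\rho=1-1/m$, Lemma 2 bounds the right side by $20r\log m$. The Cauchy–Schwarz inequality, applied to the series for $\log|G|$, now gives
$$\bigl|\log|G(z)|\bigr|\le(20r\log^2m)^{1/2}\le U\qquad\text{for }|z|\le1-1/m. \tag{10}$$

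For the rest of this subsection let $\rho=e^{-1/D}$. Write $\mathcal R_v$ for the set of primitive $v$-th roots of unity, and let $Z_v=|\mathcal R_v\cap\Gamma|$.

**Lemma 3.** *If $\nu_v>0$ and $G=A/\Phi_v$, then*
$$Z_v\lfloor L\rfloor\ \le\ 5d_v\log m+\sum_{\zeta\in\mathcal R_v}\log|G(\rho\zeta)|\ \le\ 2d_vU. \tag{11}$$

*Proof.* **(a)** The integer sequence $b=G\star a$ is non-zero and is annihilated by $\Phi_v$. It is therefore $v$-periodic, with all its frequencies in $\mathcal R_v$. The numbers $\gamma_\zeta=\sum_{0\le j<v}b_j\zeta^{-j}$, for $\zeta\in\mathcal R_v$, are conjugate algebraic integers and do not all vanish. Thus
$$\prod_{\zeta\in\mathcal R_v}|\gamma_\zeta|\ge1.$$
With $R_\zeta(z)=\sum_{0\le j<v}\zeta^{-j}z^j$, we have $(R_\zeta\star b)_j=\gamma_\zeta\zeta^j$.

**(b)** Let $w$ be the Taylor polynomial of $1/G(\rho z)$ of degree $\lfloor W/2\rfloor$. By (10), this function is bounded by $e^U$ on $|z|\le e^{1/(2D)}$. By Cauchy's estimates, the remainder on the unit circle is at most $(2D+1)e^{U-W/(4D)}$. This is below $e^{-U}/2$ by (7). Hence
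$$|w(z)G(\rho z)-1|\le1/2\qquad\text{for }|z|=1.$$
On the circle we also have $|G(z)|\le\rho^{-r/2}|G(\rho z)|\le2|G(\rho z)|$. So $\|wG\|\le3$.

**(c)** Apply (6) with $f=R_\zeta wG$ and $j=0$. This is allowed for every $\kappa\le L$, since $\deg(B^\kappa f)\le m/t+v+W/2+r\le W$. We obtain
$$|B(\zeta)^\kappa w(\zeta)\gamma_\zeta|\le3v\,m^4\,5^{-\kappa}.$$
The choice $\kappa=0$ gives $|\gamma_\zeta|\le m^5|G(\rho\zeta)|$ for every $\zeta\in\mathcal R_v$. If $\zeta\in\Gamma$, the choice $\kappa=\lfloor L\rfloor$ improves this by a factor $e^{-\lfloor L\rfloor}$. Taking the product over $\mathcal R_v$ proves the first inequality. The second follows from (10). ∎

For large $d_v$, the crude bound $2d_vU$ is too weak. We overcome this by summing (11) over all multiples $v$ of $\ell$ and using the sign in (8).

**Proposition 1.** *Under assumption (3), $\ell<4t$ and $\log Q\le20t$.*

*Proof.* **(a)** We have $Z_1=d_1=1$ and $U=o(L)$, so (11) shows that $\nu_1=0$. Since $\ell\mid A(1)$, some $\Phi_v$ with $v>1$ a power of $\ell$ divides $A$. Write $A=A_1A_2$, where $A_1\ne1$ collects all factors $\Phi_v$ with $\ell\mid v$.

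**(b)** Suppose that $\ell\ge4t$, and let $\Phi_v$ divide $A_1$. The set $\mathcal R_v$ splits into $g$ classes, say, each of which is a coset of the $\ell$-th roots of unity with at most one element removed. Each class has at least $\lfloor\ell/t\rfloor-1\ge\ell/(2t)$ elements on $\Gamma$. Hence
$$Z_v\ge2g,\qquad Z_v\ge d_v/(2t).$$

Taking $\ell$-th powers permutes the roots of $A_2$ and preserves their multiplicities. Therefore
$$\prod_{\xi^\ell=1}|A_2(\xi z)|=|A_2(z^\ell)|.$$
By (10), the sum of $\log|A_2(\rho\zeta)|$ over one class is at most $2U$. The sum over $\mathcal R_v$ is then at most $Z_vU$. Furthermore, (9) gives $\mathcal E_\rho(\Phi_v)\le d_v\log m$. Inserting $G=A_1A_2/\Phi_v$ into (11) yields
$$\sum_{\zeta\in\mathcal R_v}\log|A_1(\rho\zeta)|\ \ge\ Z_v\bigl(\lfloor L\rfloor-U-12t\log m\bigr)>0.$$
Multiply by $\nu_v$ and sum over the factors of $A_1$. This gives $\mathcal E_\rho(A_1)<0$, contradicting (8).

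**(c)** If $t\ge\frac1{20}\log m$, the second claim follows from $Q\le m$. Otherwise $D=O(\log^3m)$ and $DU=o(L)$. Then (11) forces $Z_v=0$, and hence $v<2t$, for every factor $\Phi_v$ of $A$.

Let $V=\operatorname{lcm}(1,\ldots,2t)\le3^{2t}\le m^{0.11}$ and $\nu=\max_v\nu_v$. The integer sequence $b=(z^V-1)^{\nu-1}\star a$ is non-zero and $V$-periodic. For $s=\lceil m^{3/4}\rceil$, periodicity gives
$$(z^{sV}-1)^{\nu-1}\star a=s^{\nu-1}b.$$
Evaluate this at an index $0\le j<V$ with $b_j\ne0$. Since $sV\nu=o(m)$, only entries in the window are involved. So $s^{\nu-1}\le2^{\nu-1}m^2$, and $\nu\le3$. Finally, $A(1)\neq0$, and therefore
$$Q\le|A(1)|\le\prod_{2\le v\le2t}\Phi_v(1)^3=V^3\le3^{6t}.\qquad∎$$

### 2.4 The lower bound

**Theorem 1.** *For every interval $I\subset(0,1)$ there is a constant $C$ with the following property. For every kernel, all $x,y\in\mathcal X$, all $1\le T<m$ and every coreset rule,*
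$$\sup_{p\in I}\operatorname{bias}(P_p)\ge\|\phi(x)-\phi(y)\|\,e^{-C\Lambda},\qquad\Lambda=\frac m{(\ell+\log Q)^2}+m^{1/3}\log^2m.$$

*Proof.* We may assume that $I$ is compact and $x\neq y$. Put
$$t=\Bigl\lfloor\min\Bigl(\frac{\ell+\log Q}{24},\ \frac{m^{1/3}}{\log m}\Bigr)\Bigr\rfloor.$$
If $t\ge t_0$, the conclusion of Proposition 1 fails for this $t$. Hence the supremum in (3) exceeds $e^{-C_0m/t^2}\ge e^{-C\Lambda}$, and (1) gives the claim.

If $t<t_0$, then $\Lambda\ge cm$. The polynomial $Ec_K-Tp=\sum_j(c_j-Tj/m)\pi_j(p)$ has integer coefficients and degree at most $m$. It is non-zero, because the $\pi_j$ are linearly independent and $c_1\ne T/m$. By the extremal property of Chebyshev polynomials, its maximum modulus on $I$ is at least $(|I|/4)^m$. This suffices. ∎

Exponential decay remains impossible when the constants may depend on the distribution.

**Corollary 1.** *Let $\phi(x)\ne\phi(y)$. For any sequence of rules with $m\to\infty$ and $T=o(m)$, there is a dense set of $p\in(0,1)$ for which $\limsup\operatorname{bias}(P_p)^{1/m}=1$.*

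*Proof.* For $j\in\mathbb N$, the set of $p$ with $\operatorname{bias}(P_p)\le e^{-m/j}$ for all rules in the sequence with $m\ge j$ is closed. It contains no interval, because $\Lambda=o(m)$. Baire's theorem completes the proof. ∎

Full support does not rescue the threshold $e^{-m/2}$ either, as the next statement shows for small $\eta$.

**Corollary 2.** *Let $\phi(x)\ne\phi(y)$, let $P'$ be any distribution, and let $0<\eta\le1/2$. For every rule there are $p\in I$ and $s\in[\eta,2\eta]$ with*
$$\operatorname{bias}\bigl((1-s)P_p+sP'\bigr)\ge e^{-C(\Lambda+\eta m)},$$
*where $C$ depends only on $I$, $k$, $x$ and $y$.*

*Proof.* Choose $p$ by Theorem 1. Let $f(s)$ be the component of $E(\widehat{\mathfrak m}-\mathfrak m_m)$, under the mixture, in the direction that this vector has at $s=0$. Then $f$ is a polynomial and $f(0)\ge e^{-C\Lambda}$. For complex $|s|\le4\eta$ the mixture has total variation norm at most $1+8\eta$, so $|f(s)|\le Ce^{8\eta m}$. Apply the two-constants theorem at $0$ in this disc, slit along $[\eta,2\eta]$. The harmonic measure of the slit does not depend on $\eta$. ∎

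**Remark 1.** Suppose that a rule may use an independent seed which is uniform on $R$ values. Pooling its $R$ possible outputs gives a deterministic rule with $RT$ points and the same bias. An exponentially small bias therefore requires $R\ge cm/T$. If $T$ divides $m$, then $R=m/T$ suffices for zero bias: sort the sample and keep every $R$-th point from a random start, as in systematic sampling [15]. The order of the observations can also serve as a seed, which is why Theorem 1 concerns functions of the empirical measure.

## 3 Coresets with small bias

### 3.1 Rounding

Call $(e_j)_{0\le j\le m}$ a *rounding error* if $e_j+Sj/Q$ is an integer for every $j$. Fix $0<\eta<1/2$. For $p\in[\eta,1-\eta]$ and $|\theta|\le\pi$,
$$|1-p+pe^{\mathrm i\theta}|\le e^{-c\theta^2}. \tag{12}$$
We give three ways of moving a rounding error to high frequencies.

**Lemma 4.** *There is a rounding error with $|e_j|\le C\log^2m$ and $|Ee_K|\le Ce^{-c\Lambda'}$ for all $p\in[\eta,1-\eta]$.*

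*Proof.* We may assume that $m$ is large. We obtain the bound $m^Ce^{-cX}$ for each of
$$X=m^{1/3},\qquad X=m/q^2,\qquad X=m/(\ell\log^2m)^2.$$
The largest of these is at least $\Lambda'/2$, and it absorbs the factor $m^C$.

**(a)** Let $r=\lceil m^{1/3}\rceil$ and $x_l=1+l^2$ for $0\le l<r$. Following [11], put
$$F(z)=1-\sum_lh_lz^{x_l},\qquad h_l=\prod_{j\ne l}\frac{x_j}{x_j-x_l}.$$
We have $\prod_jx_j\le4((r-1)!)^2$ and
$$\prod_{j\ne l}|j^2-l^2|\ge\tfrac12(r-1-l)!\,(r-1+l)!\ge\tfrac12((r-1)!)^2.$$
Thus $|h_l|\le8/(1+l^2)$. The value $F(e^{\mathrm i\theta})$ is the error at zero of Lagrange interpolation of $x\mapsto e^{\mathrm i\theta x}$ at the nodes $x_l$. Hence
$$|F(e^{\mathrm i\theta})|\le\frac{|\theta|^r}{r!}\prod_lx_l\le4(r|\theta|)^r.$$

Set $u_j=0$ for $j<0$. For $j=0,\ldots,m$, choose $u_j\in[-\frac12,\frac12]$ such that $e_j=u_j-\sum_lh_lu_{j-x_l}$ is congruent to $-Sj/Q$ modulo one. Then $|e_j|\le C$. With $u(z)=\sum_ju_jz^j$,
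$$Ee_K=\frac1{2\pi}\int_{-\pi}^\pi F(e^{\mathrm i\theta})u(e^{\mathrm i\theta})(1-p+pe^{-\mathrm i\theta})^m\,d\theta.$$
Splitting the integral at $|\theta|=1/(er)$ bounds it by $Cm(e^{-r}+e^{-cm/r^2})$.

**(b)** Suppose that a sequence in $\mathbb R/\mathbb Z$ has period $v$ and sums to zero over a period. It has a $v$-periodic real representative $(y_j)$ with $|y_j|\le1$ and sum zero: take fractional parts and subtract one from the appropriate number of them. By Fourier expansion and (12),
$$|Ey_K|\le v\,e^{-cm/v^2}. \tag{13}$$
By partial fractions, $-S/Q$ is congruent modulo one to a sum of terms $u/\lambda^\nu$, one for each prime power $\lambda^\nu$ in the factorization of $Q$. The sequence $uj/\lambda^\nu$ satisfies the hypothesis with $v=2\lambda^\nu\le2q$. Adding the representatives, of which there are at most $\log_2m$, gives the second bound.

**(c)** We treat each term $uj/\lambda^\nu$ in a different way. The polynomial
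$$J(x)=\sum_{l=\nu}^{2\nu-1}\binom{2\nu-1}{l}x^l(1-x)^{2\nu-1-l}$$
is divisible by $x^\nu$, and $1-J$ is divisible by $(1-x)^\nu$. Define
$$g_0=x(1-\lambda J),\qquad g_1=x(1-\lambda(1-J)),\qquad g_l=x\quad(2\le l<\lambda).$$
These integer polynomials sum to zero, and $g(j):=g_{j\bmod\lambda}(j)$ is congruent to $j$ modulo $\lambda^\nu$.

The sequence $g$ is thus a linear combination of the sequences $\binom jl\zeta^j$ with $l\le2\nu$, $\zeta^\lambda=1$ and $\zeta\ne1$. Its coefficients are at most $m^{C\nu}$ in modulus. Now
$$E\Bigl[\binom Kl\zeta^K\Bigr]=\binom ml(p\zeta)^l(1-p+p\zeta)^{m-l}.$$
So there is an absolute $C_2$ such that $|g(j)|\le m^{C_2\nu}$ for $0\le j\le m$, and $|Eg(K)|\le m^{C_2\nu}e^{-cm/\lambda^2}$.

We scale $g$ down with the help of other primes. Let $N$ be the product of the primes $\lambda'\ne\lambda$ below $C_3\nu\log m$, with $C_3$ so large that $N\ge m^{C_2\nu}$. Choose $0\le u'<\lambda^\nu$ with $u'\equiv uN\pmod{\lambda^\nu}$. Then $u/\lambda^\nu-u'/(\lambda^\nu N)$ is an integer multiple of $1/N$. For suitable integers $u_{\lambda'}$ we get
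$$\frac{uj}{\lambda^\nu}\equiv\frac{u\,g(j)}{\lambda^\nu}\equiv\frac{u'g(j)}{\lambda^\nu N}+\sum_{\lambda'\mid N}\frac{u_{\lambda'}\,g(j)}{\lambda'}\pmod1.$$

The first term on the right is bounded by one, and its expectation is at most $e^{-cm/\lambda^2}$ in modulus. Modulo one, each other term has period $\lambda\lambda'\le C\ell\log^2m$. It sums to zero over a period, by the Chinese remainder theorem and $\sum_lg_l=0$. So (13) applies to it. Over all prime powers there are $O(\log^2m)$ terms, which gives the third bound. ∎

### 3.2 Finite spaces and the batch size

Let $\mathcal X=\{x_1,\ldots,x_d\}$, and let $\mathcal P_\eta$ be the set of distributions whose non-zero masses are at least $\eta$. It contains $P_p$ for $p\in[\eta,1-\eta]$, so Theorem 1 applies to it.

**Theorem 2.** *There are constants $c,C$, depending only on $d$, $k$ and $\eta$, such that for $C\log^2m\le T<m$ some coreset rule satisfies*
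$$\|\widehat{\mathfrak m}-\mathfrak m_m\|\le\frac{C\log^2m}{T}\ \text{ for every sample},\qquad\sup_{P\in\mathcal P_\eta}\operatorname{bias}(P)\le Ce^{-c\Lambda'}.$$

*Proof.* Take $e$ from Lemma 4 and reset $e_0=e_m=0$. This changes $Ee_K$ by at most $Ce^{-cm}$ for $p\in[\eta,1-\eta]$. Put $c_j=Tj/m+e_j$.

Let $K_l$ count the observations in $\{x_1,\ldots,x_l\}$, with $K_0=0$. Give $x_l$ the multiplicity $c_{K_l}-c_{K_{l-1}}$. These integers sum to $T$ and vanish outside the sample. If one of them is negative, use $\lfloor Tj/m\rfloor$ in place of $c_j$ throughout. In either case, with the corresponding rounding error,
$$\widehat{\mathfrak m}-\mathfrak m_m=\frac1T\sum_{l=1}^{d-1}e_{K_l}\bigl(\phi(x_l)-\phi(x_{l+1})\bigr).$$
This proves the error bound.

For $P\in\mathcal P_\eta$, each $K_l$ is binomial with parameter in $\{0,1\}\cup[\eta,1-\eta]$. Except with probability $de^{-\eta^2m/2}$, every point of the support is observed at least $\eta m/2$ times. In that case no multiplicity is negative, because $T\ge C\log^2m$. The bound on the bias now follows from Lemma 4. ∎

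**Corollary 3.** *Let $\mathcal X$ be finite, $\phi$ non-constant and $0<\alpha<1/2$. Consider rules with $T\le m^{1-\alpha}$, error at most $m^{-1/2}$, and bias at most $n^{-1/2}$ on $\mathcal P_\eta$. As $n\to\infty$, the smallest $m$ that admits such a rule is of order $\log n\,(\log\log n)^2$. The smallest prime $m$ that admits one is $(\log n)^{3+o(1)}$.*

*Proof.* Since $Q\ge m^\alpha$, Theorem 1 requires $m/\log^2m\ge c\log n$.

Conversely, let $M=C\log n\,(\log\log n)^2$. Let $Q$ be the smallest product of the first primes that exceeds $(2M)^\alpha$. Then $q=O(\log M)$ and $Q=O(M^\alpha\log M)$. Choose a multiple $m\in[M,2M]$ of $Q$, put $T=m/Q$, and apply Theorem 2.

For prime $m$ we have $Q=\ell=m$, so both $\Lambda$ and $\Lambda'$ equal $m^{1/3+o(1)}$. ∎

These are worst-case results. If every distribution under consideration puts substantial mass on three or more points, a rule has several counts to work with, and we do not know the optimal rate.

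## 4 Example: The bias of kernel herding and of the CGM

Both methods start at $\widehat{\mathfrak m}_1=\phi(X_1)$. With the standard sign convention, they repeatedly select a sample point that maximizes $\langle\mathfrak m_m-\widehat{\mathfrak m}_t,\phi(X_i)\rangle$. Herding averages the selected points, while the CGM moves towards each by exact line search.

### 4.1 Kernel herding

Algorithm 2 of [10] forms about $n^{1/2}$ batches and herds each for $T=\lceil n^{1/4+\alpha}\rceil$ steps. It then herds the resulting approximations for another $T$ steps. The next example satisfies the density and Lipschitz assumptions of [10, Thm. 1].

**Proposition 2.** *Let $k(x,y)=1+xy$ on $[0,1]$, and let $P$ have mean $\mu$ and a density bounded away from zero. If $T/m\to0$ and $T^2/m\to\infty$, then herding satisfies $T\operatorname{bias}(P)\to|\mu-\frac12|$. For $0<\alpha<1/4$, the output $\bar{\mathfrak m}_n$ of Algorithm 2 satisfies*
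$$n^{1/4+\alpha}\|\bar{\mathfrak m}_n-\mathfrak m_n\|\to|\mu-\tfrac12|\quad\text{in probability}.$$

*Proof.* **(a)** Distances between mean embeddings are distances between ordinary means. Let $\bar X,a,b$ be the mean, minimum and maximum of the batch. Let $w_t$ be $t\bar X$ minus the sum of the first $t$ selected points. Herding selects $b$ if $w_t>0$ and $a$ if $w_t<0$, and ties have probability zero for $m\ge4$. By induction, $w_t\in[\bar X-b,\bar X-a]$. Computing modulo $b-a$ gives, almost surely,
$$w_T=\bar X-b+(b-a)\{Y\},\qquad Y=\frac{(T-1)(\bar X-a)+b-X_1}{b-a},$$
where $\{Y\}$ is the fractional part of $Y$.

Both $a$ and $1-b$ are $O_P(1/m)$, so $Y=(T-1)\bar X+1-X_1+o_P(1)$. For each fixed integer $l\ne0$, independence of $X_1,\ldots,X_m$ gives
$$|Ee^{2\pi\mathrm ilY}|\le|Ee^{2\pi\mathrm il(T-1)X_2/m}|^{m-1}+o(1)\le e^{-cT^2/m}+o(1).$$
Hence $\{Y\}$ is asymptotically uniform, and $Ew_T\to\mu-\frac12$.

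**(b)** After the first stage, $T$ times the signed error is a nearly equally weighted average of independent bounded variables $w_T$. It converges in probability to $\mu-\frac12$. By Hoeffding's inequality and a union bound, all batch approximations lie on a segment of length $o_P(1)$. The bound on $w_t$ from (a) shows that the second stage changes the result by $o_P(1/T)$. ∎

The output is an average of $T^2$ points. For $\mu\ne1/2$, its error has the same order as that of $T^2$ points drawn at random from the sample.

### 4.2 The CGM

Algorithm 4 of [10] first runs the CGM on batches of size $m\sim\log n$ until the error is at most $m^{-1/2}$. It then merges and compresses for $O(\log\log n)$ further rounds. A merged batch that represents $M$ observations is compressed with tolerance $M^{-1/2}$. We take all splits to be as even as possible.

**Proposition 3.** *Let $k(x,y)=xy+x^2y^2/9$ on $\{-1,0,1\}$, with $P(\{0\})=4/5$ and $P(\{-1\})=P(\{1\})=1/10$. For all sufficiently large $m$ and all $0<\varepsilon\le1/40$, the CGM stopped at error $\varepsilon$ has bias at least $\varepsilon/3$. The output of Algorithm 4 satisfies*
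$$\Pr\Bigl(\|\bar{\mathfrak m}_n-\mathfrak m_n\|\ge\tfrac14(\log n)^{-1/2}\Bigr)\to1.$$

*Proof.* **(a)** Identify the features with $v_0=(0,0)$ and $v_\pm=(\pm1,1/3)$, and let $\vartheta=\arctan(1/3)$. Consider the event $\mathcal G$ that $X_1=0$ and each of $\pm1$ has empirical frequency at least $1/20$. Its probability tends to $4/5$.

For a point $z$ of the triangle below its upper edge, the vectors $v_\pm-z$ point to opposite sides and rise at angles of at most $\vartheta$. In particular, their inner product is negative. We claim that on $\mathcal G$ the method alternates between $v_+$ and $v_-$, and that every iterate $z$ lies below the upper edge with residual
$$\mathfrak m_m-z=\beta_+(v_+-z)+\beta_-(v_--z),\qquad\beta_\pm>0. \tag{14}$$
This holds at $z=v_0$, and the first step selects $v_+$ or $v_-$. Comparing second coordinates in (14) shows that $\beta_++\beta_-<1$.

A step towards $v_-$, say, has step size
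$$\gamma=\beta_-+\beta_+\frac{\langle v_+-z,v_--z\rangle}{\|v_--z\|^2}<\beta_-.$$
It therefore preserves (14), and the new residual is orthogonal to the direction towards $v_-$. By (14), that residual has positive inner product with the direction towards $v_+$. The direction towards $v_0$ is a non-positive combination of these two. So $v_+$ is selected next, which proves the claim.

**(b)** On $\mathcal G$, the distance from $\mathfrak m_m$ to either edge through $v_0$ exceeds $1/40$. The method thus does not stop at its first two iterates. Every later step projects a normal of one search direction onto a normal of the next. It retains at least a fraction $\cos2\vartheta=4/5$ of the error.

The final residual therefore has norm at least $4\varepsilon/5$. By (14) its second coordinate is positive, and so this coordinate is at least $\frac45\varepsilon\cos\vartheta>\frac34\varepsilon$. Outside $\mathcal G$ it is at least $-\varepsilon$. Its expectation is at least $(2/5-o(1))\varepsilon$, uniformly in $\varepsilon$.

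**(c)** After the first round of Algorithm 4, the second coordinate of the averaged residual has expectation at least $(1/3-o(1))(\log n)^{-1/2}$ and variance at most $1/n$. Each later round moves the weighted average by $O(\log^{-3/2}n)$.

In every round the batches have at least $c\log n$ members and differ in size by at most one. The passage to equal weights in the last step therefore costs $O(\log\log n/\log n)$, and the last compression costs at most $n^{-1/2}$. Together these changes are $o((\log n)^{-1/2})$, and Chebyshev's inequality completes the proof. ∎
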